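# Counting the Labels That Semantic Centroids Can Store in Word Mover's Distance Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The RWMD-CC classifier of Li, Ouyang and Li summarizes each category of short texts by one semantic centroid under the regularized word mover's distance (RWMD). A centroid has one parameter per vocabulary word, but it is only ever compared with short texts. We ask how many labels such texts can read out of it. For texts of at most $k$ words, hypothesis margin $\gamma$ and regularization parameter $\lambda$, we show that the answer is bounded independently of the vocabulary and the embedding dimension. At polynomially small margins it is $k/\gamma^2$ without regularization, up to subpolynomial factors. Regularization can raise it to $\min\{k/\gamma^4,k^3/\gamma^2\}$, and we determine the transition between these values. At inverse polylogarithmic margins it is $\min\{k,e^\lambda\}^{1+o(1)}$. The lower bounds store a locally decodable code in a centroid and let the transport plan decode it.

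**CCS CONCEPTS:** • Theory of computation → Machine learning theory; • Information systems → Clustering and classification.

**KEYWORDS:** Short Texts; Regularized Word Mover's Distance; Semantic Centroid; Hypothesis Margin; Locally Decodable Codes

## 1 INTRODUCTION

The word mover's distance (WMD) [9] compares texts by transporting their embedded words, which makes it useful for texts too short to share words. Nearest neighbour prediction with it is slow, so Li, Ouyang and Li [10] replace the training set by one learned centroid per category. Their classifier, RWMD-CC, uses the cosine cost and is trained for a large hypothesis margin. It computes the transport plan with an entropic regularizer and reports the cost of that plan without the entropy term.

How much of a training set can survive this replacement? The risk bound in [10] grows with the vocabulary size and does not use the shortness of the texts. Its discussion treats $\lambda$ as a trade-off between speed and accuracy. It thus leaves open how text length and regularization affect what the classifier can represent.

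We study the *capacity*: the largest number of texts that two centroids can label in every possible way with margin $\gamma$. Table 1 summarizes the results.

**Table 1: Capacity, up to subpolynomial factors. In the first three rows, $\gamma$ is a fixed negative power of $k$, and $\lambda$ exceeds every power of $\log k$.**

| Regime | Capacity |
|---|---|
| $\lambda\ge1/\gamma$, including the WMD | $k/\gamma^2$ |
| $1/(k\gamma)\le\lambda\le1/\gamma$ | $k/(\lambda^2\gamma^4)$ |
| $\lambda\le1/(k\gamma)$ | $k^3/\gamma^2$ |
| Inverse polylogarithmic margin (Theorem 3.2) | $\min\{k,e^\lambda\}$ |

The contributions are the following.

- We bound the capacity with no restriction on the vocabulary, the embedding dimension or the support of the centroids.
- We prove lower bounds with matching exponents, using ordinary bags of at most $k$ tokens.
- We show that the capacity is not monotone in $\lambda$. The RWMD can store polynomially more labels than either the WMD or the regularized objective from which it is computed.

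## 2 PRELIMINARIES

We first define the distances and then record their dual form. Logarithms are natural, and $C$ denotes absolute constants that may change between occurrences.

### 2.1 Regularized Word Mover's Distance

A vocabulary $\mathcal V$ is a finite family of unit vectors in a Euclidean space. Texts $x$ and centroids $\theta$ lie in the simplex $\Delta^{\mathcal V}$. We write $a$ for words in the support of a text and $z$ for words of a centroid. As in [10], the cost is $c(a,z)=1-\langle a,z\rangle$.

Let $\mathrm{Ent}$ denote Shannon entropy. For a coupling $\pi$ of $x$ and $\theta$, put $H(\pi)=\sum_z\theta_z\mathrm{Ent}(\pi(\cdot|z))$. For $\lambda\in[1,\infty]$ and $\tau=1/\lambda$, the regularized objective is

$$F^\lambda(x,\theta)=\min_\pi\ \langle\pi,c\rangle-\tau H(\pi).$$

Since $\mathrm{Ent}(\pi)=\mathrm{Ent}(\theta)+H(\pi)$, the minimizer $\pi^\lambda$ is the plan used in [6, 10]. The RWMD is

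$$W^\lambda(x,\theta)=\langle\pi^\lambda,c\rangle=F^\lambda(x,\theta)+\tau H(\pi^\lambda),$$

and $W^\infty$ is the WMD. If $x$ has at most $k$ words, then

$$0\le W^\lambda-W^\infty\le\tau\log k.\tag{1}$$

### 2.2 Duality

For finite $\lambda$, the plan $\pi^\lambda$ is the unique coupling of the form $U(a)V(z)e^{\lambda\langle a,z\rangle}$ on the supports [6, 16]. For a vector $f=(f_a)$, define

$$\Phi_\tau(f,\theta)=\langle f,x\rangle-\tau\sum_z\theta_z\log\sum_a e^{(f_a-c(a,z))/\tau}.$$

Let $p_z^f$ be the distribution proportional to $e^{(f_a-c(a,z))/\tau}$, and put $\pi^f(a,z)=\theta_zp^f_z(a)$. Expanding the relative entropy gives

$$F^\lambda(x,\theta)-\Phi_\tau(f,\theta)=\tau\,\mathrm{KL}(\pi^\lambda\|\pi^f).\tag{2}$$

Thus $F^\lambda=\max_f\Phi_\tau$, attained at $f=\tau\log U$. By the marginal equation for $x$, a shift of this maximizer satisfies

$$\|f-f^\circ\|_\infty\le1,\qquad f^\circ=\tau\log x.\tag{3}$$

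Duality and (3) extend to $\tau=0$ by taking limits.

The function $\Phi_\tau$ is affine in $\theta$ and 2-Lipschitz in $f$ for $\|\cdot\|_\infty$. The coefficient of $\theta_z$ is a 1-Lipschitz function of $(\langle a,z\rangle)_a$ for $\|\cdot\|_\infty$, so it varies by at most 2 over $z$. Hence $\Phi_\tau$ and $F^\lambda$ are 1-Lipschitz in $\theta$ for $\|\cdot\|_1$.

## 3 CAPACITY OF THE RWMD-BASED CENTROID CLASSIFIER

This section defines the capacity and states the results. The proofs are in the appendices.

### 3.1 Formulation

Fix $k\ge2$, $\lambda\in[1,\infty]$ and $\gamma\in(0,1/2]$. Texts $x_1,\dots,x_D$ are *shattered with margin* $\gamma$ if, for every $y\in\{0,1\}^D$, there are centroids $\theta_y^0,\theta_y^1$ such that

$$W^\lambda(x_i,\theta_y^{1-y_i})-W^\lambda(x_i,\theta_y^{y_i})\ge\gamma\tag{4}$$

for all $i$. The capacity $\mathrm{Cap}(k,\lambda,\gamma)$ is the largest such $D$, over all vocabularies and all texts with at most $k$ distinct words.

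The importance weighting in [10] never enlarges a support, so our upper bounds cover it. Our lower bounds do not use it.

### 3.2 Text Length and Margin

Define the amplification factor

$$\Lambda=\max\Big\{1,\ \min\Big\{k,\frac1{\lambda\gamma}\Big\}\Big\}.$$

**Theorem 3.1.**

(a) *For all $k,\lambda,\gamma$,*
$$\mathrm{Cap}(k,\lambda,\gamma)\le C\,\frac{k\Lambda^2}{\gamma^2}\log^8\frac k\gamma .$$
*If $F^\lambda$ replaces $W^\lambda$ in (4), the bound holds with $\Lambda=1$.*

(b) *Fix $\beta>0$. Let $k\to\infty$, with $\gamma=k^{-\beta}$ and $\log\lambda/\log\log k\to\infty$, where $\lambda=\infty$ is allowed. Then*
$$\mathrm{Cap}(k,\lambda,\gamma)=k^{1+o(1)}\Lambda^2/\gamma^2 .$$

**Remark.** At $\gamma=1/k$, the WMD has capacity $k^{3+o(1)}$, and $F^\lambda$ has at most this much for every $\lambda$. The RWMD reaches $k^{5+o(1)}$. A small flow along a chain of words can exchange cost for entropy at every step. These changes cancel to first order in $F^\lambda$, but they accumulate in $W^\lambda$.

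The lower bounds also limit learning. Under the uniform distribution on a shattered set with random labels, any learner given fewer than $D/2$ examples has expected error at least $1/4$, although centroids with margin $\gamma$ exist.

### 3.3 Strong Regularization

For small $\lambda$, a long text behaves like a text of about $e^\lambda$ words.

**Theorem 3.2.** *Let $M=\min\{k,e^\lambda\}$.*

(a) *For all $k,\lambda,\gamma$, we have $\mathrm{Cap}(k,\lambda,\gamma)\le M\,(2\gamma^{-1}\log M)^C$.*

(b) *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all sufficiently large $M$,*
$$\mathrm{Cap}\big(k,\lambda,(\log M)^{-C_\varepsilon}\big)\ge M^{1-\varepsilon}.$$

**Remark.** Take $\gamma=k^{-\beta}$ with $\beta$ small. The capacity is $k^{O(\beta)}$ at $\lambda=1$. It rises to $k^{1+4\beta+o(1)}$ at suitable $\lambda=k^{o(1)}$, and falls to $k^{1+2\beta+o(1)}$ at $\lambda=\infty$.

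## 4 RELATED WORK

We review the closest results and the sources of the techniques.

### 4.1 Complexity of Distance-Based Classifiers

Crammer et al. [5] give dimension-free margin bounds for Euclidean prototypes. Bhusal et al. [2] study the VC dimension of balls in normed spaces and manifolds. For Wasserstein barycenters, Izzo et al. [8] use pseudo-dimension to build coresets. Braverman et al. [3] use shattering dimension to obtain coresets of size $\tilde O(dk/\varepsilon^2)$ when the inputs and the center have $k$ atoms in $\mathbb R^d$.

Those transport bounds restrict the support of the center, whereas the centroids of [10] are dense. We know of no earlier matching bounds for dense centroids, or of an earlier capacity separation between $W^\lambda$ and $F^\lambda$.

### 4.2 Regularized Optimal Transport

Luise et al. [11] distinguish $W^\lambda$ from the regularized objective and differentiate it through a linear system. Lemma A.3 estimates the solution of such a system. Eckstein and Nutz [7] study the stability of the plans.

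Rigollet and Stromme [14] obtain dimension-free sampling rates from a pointwise bound on the density of the plan, which is $e^{10\lambda}$ in our normalization. Stromme [17] identifies its second moment as the relevant quantity and bounds it by covering numbers. Lemma A.6 bounds this moment by $(1+3\lambda)e^\lambda$ in every dimension.

### 4.3 Codes and Information Arguments

Codes were used for transport lower bounds by Andoni et al. [1]. Briët et al. [4] relate locally decodable codes to slow uniform convergence of smooth functions. We use the classical line decoder for Reed–Muller codes [19], crossing paths that compute parity as in Verbin and Yu [18], and Rudin's fourth-moment argument for characters [15].

Lemma A.4 is in the spirit of sequential complexity bounds for Lipschitz compositions [13]. Revealing information until a posterior stabilizes is familiar from correlation rounding [12].

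## 5 CONCLUSION

Text length, margin and regularization bound the capacity of semantic centroids, and we have found the exact exponents in the regimes of Table 1. Dropping the entropy term from the distance can increase the capacity polynomially.

These are worst-case results. The lower bounds use designed embeddings, sometimes with exponentially large vocabularies, and make no claim about a particular pretrained embedding. We have not determined the capacity at constant margin, or when $\lambda$ is polylogarithmic and $\gamma$ is polynomially small.

## A UPPER BOUNDS

This appendix proves part (a) of both theorems. Fix a text $x$ with at most $k$ words and $\delta\in(0,1/2]$, and put $\kappa=2+\log k$.

For a distribution $p$ on at most $k$ points, $\Pr_{a\sim p}(-\log p_a>\log k+u)\le e^{-u}$. Hence

$$\sum_ap_a\log^2p_a\le\kappa^2.\tag{5}$$

**Lemma A.1.** *Let $h=\min\{1/2,\lambda\delta/\kappa^2\}$ and $\lambda'=\lambda/(1-h)$. Then*
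$$0\le W^\lambda-\Big[\Big(1-\frac1h\Big)F^\lambda+\frac1hF^{\lambda'}\Big]\le\delta.$$

*Proof.* The case $\lambda=\infty$ is trivial. Otherwise put $H=H(\pi^\lambda)$. Using $\pi^\lambda$ as a candidate plan gives $F^{\lambda'}\le F^\lambda+h\tau H$.

Fix a maximizer $f$ at $\tau$. The function $t\mapsto\Phi_t(f,\theta)$ has derivative $-H$ at $t=\tau$. Its second derivative is $-t^{-1}\sum_z\theta_z\mathrm{Var}_{p_z}(\log p_z)$, where $p_z$ is $p_z^f$ at parameter $t$. By (5), this is at least $-2\kappa^2/\tau$ on $[\tau/2,\tau]$. Therefore

$$F^{\lambda'}\ge\Phi_{(1-h)\tau}(f,\theta)\ge F^\lambda+h\tau H-h^2\tau\kappa^2.$$

Now use $W^\lambda=F^\lambda+\tau H$ and $h\tau\kappa^2\le\delta$. □

**Lemma A.2.** *The simplex has a partition into at most $\exp(Ck\log(k/\delta))$ pieces such that $W^\lambda(x,\cdot)$ and $F^\lambda(x,\cdot)$ vary by at most $4\delta$ on the convex hull of each piece.*

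*Proof.* Put $\epsilon=h\delta/2\ge\delta^2/(2\kappa^2)$. Classify each $\theta$ by a point $f$ of an $\epsilon$-grid of the box (3) within $\epsilon$ of a maximizer, and by $\lfloor\Phi_\tau(f,\theta)/\epsilon\rfloor$. This gives at most $(2/\epsilon+2)^{k+1}$ pieces.

The convex function $F^\lambda-\Phi_\tau(f,\cdot)$ is nonnegative. It is at most $2\epsilon$ on a piece, and hence on its hull. The affine function $\Phi_\tau(f,\cdot)$ varies by at most $\epsilon$ there. So $F^\lambda$ varies by at most $3\epsilon$.

Take the common refinement of the partitions for $\lambda$ and $\lambda'$. By Lemma A.1, $W^\lambda$ varies by at most $\delta+6\epsilon/h=4\delta$ on each hull. □

A *test* is a function $\psi(z)=\Psi(\langle a_1,z\rangle,\dots,\langle a_k,z\rangle)$, where the $a_j$ are unit vectors and $\Psi$ is 1-Lipschitz for $\|\cdot\|_\infty$. Define

$$\|\theta-\theta'\|_*=\sup_{\text{tests }\psi}\Big|\sum_z(\theta_z-\theta'_z)\psi(z)\Big|.$$

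By Section 2.2, $F^\lambda(x,\cdot)$ is 1-Lipschitz for this seminorm.

**Lemma A.3.** *With $L=C\min\{1+\kappa^2/(\lambda\delta),\ k\log(k/\delta)\}$,*
$$|W^\lambda(x,\theta)-W^\lambda(x,\theta')|\le2\delta+L\|\theta-\theta'\|_* .$$

*Proof.* The bracket in Lemma A.1 is $(2/h)$-Lipschitz, which gives the first bound. For the second we may assume $\lambda<\infty$. Put $\rho=\delta^4/k^3$, and let $f=f(\theta)$ maximize

$$\Phi_\tau(f,\theta)-\tfrac12\lambda\rho\|f-f^\circ\|_2^2 .$$

By (2), (3) and Pinsker's inequality, $\|\pi^\lambda-\pi^f\|_1\le\lambda\sqrt{\rho k}$.

Since $\int_0^1(1+\log t)^2dt=1$, Cauchy–Schwarz gives $|t\log t-t'\log t'|\le\sqrt{|t-t'|}$ on $[0,1]$. It follows that

$$\tau|H(\pi^\lambda)-H(\pi^f)|\le\tau\sqrt{k\|\pi^\lambda-\pi^f\|_1}\le\delta .$$

It therefore suffices to bound the Lipschitz constant of $\tau H(\pi^{f(\theta)})$.

Move $\theta$ along a segment with velocity $\dot\theta$. By strong concavity, $f$ moves smoothly. Write $p_z=p_z^f$, $\Gamma_z=\mathrm{diag}(p_z)-p_zp_z^\top$ and $\Gamma=\sum_z\theta_z\Gamma_z$. Differentiating the optimality condition gives

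$$\lambda(\Gamma+\rho\,\mathrm{Id})\dot f=-\sum_z\dot\theta_zp_z.$$

Since $\dot p_z=\lambda\Gamma_z\dot f$, we obtain

$$\dot H=\sum_z\dot\theta_z\big[\mathrm{Ent}(p_z)+\langle\alpha,p_z\rangle\big],\qquad\text{where}\quad(\Gamma+\rho\,\mathrm{Id})\alpha=\sum_z\theta_z\Gamma_z\log p_z.\tag{6}$$

We claim that $\|\alpha\|_\infty\le k\log(k/\rho)$. Sort $0$ and the distinct positive entries of $\alpha$. Let $g$ be a gap between consecutive values, and let $S$ index the entries above it. Put

$$w=\sum_z\theta_z\sum_{a\in S,\,a'\notin S}p_z(a)p_z(a').$$

Sum the rows of the linear system in (6) over $S$. The left side is at least $g(w+\rho)$. The right side is

$$\sum_z\theta_z\sum_{a\in S,\,a'\notin S}p_z(a)p_z(a')\log\frac{p_z(a)}{p_z(a')}\le w\log\frac k\rho+\rho,$$

because $t\log(1/t)\le t\log(k/\rho)+\rho/k$. Thus $g\le\log(k/\rho)$. There are at most $k$ gaps, and negative entries are treated symmetrically. This proves the claim.

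As a function of $(\langle a,z\rangle)_a$, the bracket in (6) has gradient $\lambda\Gamma_z(\alpha-\log p_z)$. Its $\ell_1$ norm is $\lambda$ times a mean absolute deviation under $p_z$, so (5) bounds it by $\lambda(\|\alpha\|_\infty+\kappa)$. Hence $\tau|\dot H|\le(4k\log(k/\delta)+\kappa)\|\dot\theta\|_*$. Integrating completes the proof. □

**Lemma A.4.** *Every martingale $\bar\theta_0,\dots,\bar\theta_T$ in $\Delta^{\mathcal V}$ satisfies*
$$\sum_{t=1}^T\mathbb E\|\bar\theta_t-\bar\theta_{t-1}\|_*\le C\sqrt{T\log k}\,\log(2T).$$

*Proof.* Let $P_\sigma$ be convolution with $\mathcal N_\sigma=\mathcal N(0,\sigma^2\mathrm{Id})$. Subtracting a constant from a test and truncating it, we may assume $|\psi|\le1$ everywhere. The bound on the expected maximum of Gaussians gives $\|\psi-P_\sigma\psi\|_\infty\le\sigma\sqrt{2\log 2k}$.

With $\sigma_j=2^{-j}$, decompose

$$\psi=(\psi-P_{\sigma_J}\psi)+\sum_{j=1}^JP_{\sigma_j}(\psi-P_{\sqrt3\sigma_j}\psi)+P_1\psi .$$

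This yields

$$\|\theta-\theta'\|_*\le C\sqrt{\log k}\Big(2^{-J}+\sum_{j=0}^J\sigma_j\|P_{\sigma_j}\theta-P_{\sigma_j}\theta'\|_1\Big).\tag{7}$$

By the martingale property, the following sum telescopes, and convexity bounds the result:

$$\sum_t\mathbb E\,\mathrm{KL}(P_\sigma\bar\theta_t\|P_\sigma\bar\theta_{t-1})\le\mathbb E\,\mathrm{KL}(P_\sigma\bar\theta_T\|\mathcal N_\sigma)\le\frac1{2\sigma^2}.$$

Pinsker's inequality and Cauchy–Schwarz give $\sum_t\mathbb E\|P_\sigma\bar\theta_t-P_\sigma\bar\theta_{t-1}\|_1\le\sqrt T/\sigma$. Apply (7) with $J=\lceil\log_2T\rceil$. □

**Theorem A.5.** *Suppose texts $x_1,\dots,x_D$ with at most $k$ words and centroids $\theta_y^0,\theta_y^1$ satisfy (4) for at least $90\%$ of the pairs $(y,i)$. Then $D\le Ck\Lambda^2\gamma^{-2}\log^8(k/\gamma)$.*

*Proof.* Set $\delta=\gamma/40$, so that $L\le C\Lambda\log^2(k/\gamma)$. Draw $y$ and indices $i_1,i_2,\dots$ independently and uniformly. At step $t$, reveal $i_t$ and the pieces containing $\theta_y^0$ and $\theta_y^1$ in the partition of Lemma A.2 for $x_{i_t}$. Let $\mathcal F_t$ be the history and $\bar\theta^b_t=\mathbb E[\theta_y^b|\mathcal F_t]$.

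Put $X_t=\sum_{b=0}^1\|\bar\theta_t^b-\bar\theta_{t-1}^b\|_*$ and $T=\lceil C(L/\gamma)^2\log^3(k/\gamma)\rceil$. By Lemma A.4, some $t\le T$ has $L\,\mathbb EX_t\le\gamma/20$. Hence $LX_t\le\gamma/2$ with probability at least $0.9$.

Each $\bar\theta_t^b$ lies in the convex hull of its revealed piece. By Lemmas A.2 and A.3, replacing both $\theta_y^b$ by $\bar\theta_{t-1}^b$ changes the margin of $x_{i_t}$ by at most $12\delta+LX_t$. With probability at least $0.8$, the original margin is at least $\gamma$ and this change is at most $0.8\gamma$. In that event the centroids $\bar\theta^b_{t-1}$ predict $y_{i_t}$ correctly.

The index $i_t$ is independent of $(y,\mathcal F_{t-1})$. Subadditivity of entropy, Fano's inequality and concavity therefore give

$$I(y;\mathcal F_{t-1})\ge D\big(\log2-\mathrm{Ent}(0.2,0.8)\big)\ge0.19D.$$

On the other hand, the indices are independent of $y$, and the revealed pieces carry at most $CTk\log(k/\gamma)$ nats. The bound follows. □

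*Proof of Theorem 3.1(a).* Apply Theorem A.5. For $F^\lambda$, the same proof works with $L=1$. □

We next show that long texts can be subsampled. Let $\lambda<\infty$, and put $Q(a,z)=\pi^\lambda(a,z)/(x_a\theta_z)$ on the supports.

**Lemma A.6.** *We have $\sum_{a,z}x_a\theta_zQ(a,z)^2\le\chi:=(1+3\lambda)e^\lambda$.*

*Proof.* Suppose $u=\pi^\lambda(Q\ge t)>0$. Draw $(a,z)$ and $(a',z')$ independently from $\pi^\lambda$ conditioned on this event. Since $\log Q-\lambda\langle a,z\rangle$ is a function of $a$ plus a function of $z$,

$$\mathbb E\log Q(a,z)-\mathbb E\log Q(a,z')=\lambda\,\mathbb E\langle a-\mathbb Ea,z-\mathbb Ez\rangle\le\lambda .$$

The law of $z'$ is at most $\theta/u$, and $\sum_z\theta_zQ(a,z)=1$. So $\mathbb EQ(a,z')\le1/u$. Jensen's inequality gives $\log t\le\lambda+\log(1/u)$, that is, $\pi^\lambda(Q\ge t)\le e^\lambda/t$.

Also, $Q(a,z)Q(a',z')\le e^{4\lambda}Q(a,z')Q(a',z)$ for all arguments. Averaging over $(a',z')\sim x\otimes\theta$ gives $Q\le e^{4\lambda}$. Thus the second moment is

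$$\int_0^{e^{4\lambda}}\pi^\lambda(Q\ge t)\,dt\le(1+3\lambda)e^\lambda.\qquad\square$$

**Lemma A.7.** *Let $\hat x$ be the empirical distribution of $k'\ge\chi$ independent words drawn from $x$. For each fixed $\theta$,*
$$\mathbb E|W^\lambda(\hat x,\theta)-W^\lambda(x,\theta)|\le4\sqrt\lambda\,(\chi/k')^{1/4}.$$

*Proof.* The matrix $\hat\pi(a,z)=\hat x_a\theta_zQ(a,z)$ has marginals $\hat x$ and some $\hat\theta$. Its form shows that it is their regularized plan. Let $f$ be its dual maximizer. By Lemma A.6, $\zeta=\|\hat\theta-\theta\|_1$ satisfies $\mathbb E\zeta\le\sqrt{\chi/k'}$.

By Section 2.2, $f$ is $2\zeta$-optimal for $(\hat x,\theta)$. So (2) and Pinsker's inequality put the plan for $(\hat x,\theta)$ within $2\sqrt{\lambda\zeta}+\zeta$ of $\hat\pi$ in $\ell_1$. Since $|c-1|\le1$, their costs differ by at most this amount.

Finally, $\langle\hat\pi,c\rangle$ averages $k'$ independent variables in $[0,2]$ with mean $W^\lambda(x,\theta)$. Its mean deviation is at most $1/\sqrt{k'}$. Adding the three terms proves the lemma. □

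*Proof of Theorem 3.2(a).* If $k\le e^\lambda$, use Theorem 3.1(a) and $\Lambda\le1/\gamma$. Otherwise subsample each text of a shattered set with $k'=\lceil(160/\gamma)^4\lambda^2\chi\rceil$. Each margin changes by at most $\gamma/20$ in expected absolute value. By Markov's inequality, some outcome retains margin $\gamma/2$ for $90\%$ of the pairs $(y,i)$. Theorem A.5 gives

$$D\le Ck'\gamma^{-4}\log^8(k'/\gamma)\le e^\lambda(2\lambda/\gamma)^C.\qquad\square$$

## B LOWER BOUNDS

This appendix proves part (b) of both theorems. We first allow vectors of any length and call $\langle a,z\rangle$ the *score*. Let $S(x,\theta)$ be the mean score under the coupling of the form $U(a)V(z)e^{\langle a,z\rangle}$.

**Definition B.1.** A *$(D,K,R,G)$-memory* consists of bags $x_1,\dots,x_D$ of at most $K$ tokens and finitely supported distributions $\theta_y$, for $y\in\{0,1\}^D$. We require $\max\|a\|\cdot\max\|z\|\le R$, and

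$$S(x_i,\theta_y)-S(x_i,\theta_{y'})\ge G\qquad\text{whenever }y_i=1,\ y'_i=0.$$

**Lemma B.2.** *Given such a memory, an integer $J\ge1$ and a finite $\lambda\ge R\sqrt J$, there are $JD$ texts of at most $K$ tokens shattered with margin $G/\lambda$.*

*Proof.* Rescale so that $\|a\|\le1$ and $\|z\|\le R$. Place a copy of the texts in each of $J$ orthogonal spaces. For $y=(y^1,\dots,y^J)$, let $\theta_y^1$ be the law of $(z_1,\dots,z_J)/\lambda$, with independent $z_j\sim\theta_{y^j}$. Define $\theta_y^0$ likewise from the complementary labels.

All vectors have norm at most one. Make them unit vectors using one extra coordinate for text words and another for centroid words.

For a text in copy $j$, extend its coupling with $\theta_{y^j}$ by drawing the other components independently. The result has the form in Section 2.2, so it is the regularized plan. Its cost is $1-S(x_i,\theta_{y^j})/\lambda$, and (4) follows. □

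**Lemma B.3.** *Suppose all scores lie in $[-R,R]$. Let $\pi_0$ be a coupling. Suppose a positive matrix $\tilde\pi=U(a)V(z)e^{\langle a,z\rangle}$ agrees with $\pi_0$ on its support and has mass $\epsilon$ elsewhere. Then $S$ is within $R\sqrt{2\epsilon}$ of the mean score of $\pi_0$.*

*Proof.* Let $\pi$ be the coupling defining $S$. Then $\log(\tilde\pi/\pi)$ is a function of $a$ plus a function of $z$, so its mean is the same under both couplings. Hence

$$\mathrm{KL}(\pi_0\|\pi)=\sum\pi\log(\tilde\pi/\pi)\le\log(1+\epsilon).$$

Apply Pinsker's inequality. □

### B.1 Decoding by Transport

Let $q$ be a power of two and $40\le m\le q$. Put

$$n=q^m,\qquad\ell=m(q-1),\qquad D_0=\lfloor q/m\rfloor^m.$$

**Lemma B.4.** *There are bijections $P_{i,s}$ of $\mathbb F_q^m$ and maps $g_{y,s}:\mathbb F_q^m\to\{0,1\}$, for $i\le D_0$, $1\le s\le\ell$ and $y\in\{0,1\}^{D_0}$, with the following properties. For every $r$, the points $P_{i,s}(r)$ and $P_{i,s+1}(r)$ differ in at most one coordinate, and*
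$$\bigoplus_{s=1}^\ell g_{y,s}(P_{i,s}(r))=y_i.\tag{8}$$

*Proof.* Identify the indices $i$ with $E^m$, where $E\subset\mathbb F_q$ has size $\lfloor q/m\rfloor$. Interpolate $y$ by a polynomial $\hat y$ of total degree at most $m(|E|-1)\le q-2$. The sum $\sum_{t\ne0}t^j$ equals $1$ for $j=0$ and vanishes for $1\le j\le q-2$. Thus $\sum_{t\ne0}\hat y(i+tr)=y_i$.

List the nonzero field elements as $t_1,\dots,t_{q-1}$, and set $t_0=t_1$. For $s=(j-1)m+u$ with $1\le u\le m$, let $P_{i,s}(r)$ take its first $u$ coordinates from $i+t_jr$ and the rest from $i+t_{j-1}r$.

Fix an additive map $\mathbb F_q\to\mathbb F_2$ sending $1$ to $1$. Let $g_{y,s}$ be the image of $\hat y$ under this map if $m$ divides $s$, and zero otherwise. □

Both constructions use the following graph for index $i$. The *links* $(s,p,b,b')$ are centroid words and the *junctions* $(r,s,b)$ are text words, where $p,r\in\mathbb F_q^m$ and $b,b'\in\{0,1\}$. For $1\le s\le\ell$, the link $(s,P_{i,s}(r),b,b')$ is adjacent to $(r,s-1,b)$ and $(r,s,b')$.

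A link is *active* if $b\oplus b'=g_{y,s}(p)$. By (8), the active links form $2n$ disjoint paths, from $(r,0,b)$ to $(r,\ell,b\oplus y_i)$.

**Theorem B.5.** *For every $R\ge(m+40)\log(qm)$, there is a $(D_0,\,4n\ell^2,\,R,\,R/\ell^3)$-memory.*

*Proof.* **Vectors.** Symbols $\mathbf e$ denote distinct orthonormal vectors. Put $\omega=20/m$ and $\phi(p)=m^{-1/2}\sum_u\mathbf e_{u,p_u}$. The link $(s,p,b,b')$ has vector

$$\sqrt{1-\omega}\,\phi(p)+\sqrt{\omega/2}\,(\mathbf e^{\rm in}_{s,p,b}+\mathbf e^{\rm out}_{s,p,b'}).$$

For a junction $a=(r,s,b)$, put $p=P_{i,s}(r)$ and $p'=P_{i,s+1}(r)$, where $P_{i,0}=P_{i,1}$ and $P_{i,\ell+1}=P_{i,\ell}$. Its vector is

$$R\Big[\sqrt{1-\omega}\,\frac{\phi(p)+\phi(p')}2+\sqrt{\omega/2}\,(\mathbf e^{\rm out}_{s,p,b}+\mathbf e^{\rm in}_{s+1,p',b})\Big].$$

All links adjacent to $a$ have the same score $S_a$. Fix $m-1$ coordinates on which $p$ and $p'$ agree. A nonadjacent link whose position differs from $p$ in $j$ of these coordinates has score at most

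$$S_a-\frac{R\omega}2-\frac{R(1-\omega)j}m\le S_a-(10+j)\log(qm).\tag{9}$$

**Masses.** Give each active link mass $2\ell$ and each inactive link mass zero. Give each interior junction $2\ell$ tokens. At $s\in\{0,\ell\}$, use $\ell+1$ tokens if $b=0$ and $\ell-1$ tokens if $b=1$. Both totals equal $K=4n\ell^2$. Let $\bar S$ be the average of $S_a$ over tokens.

**Case $y_i=0$.** The $n$ paths starting at $b=0$ each have two more tokens than link mass. So every coupling puts a fraction at least $2n/K$ on nonadjacent pairs. By (9),

$$S\le\bar S-\frac{R\omega}{4\ell^2}\le\bar S-\frac{5R}{\ell^3}.$$

**Case $y_i=1$.** Each path carries a plan with flows alternating between $\ell+1$ and $\ell-1$. Dividing by $K$ gives a coupling $\pi_0$ with mean score $\bar S$.

Solve $\pi_0=U(a)V(z)e^{\langle a,z\rangle-S_a}$ along each path, starting from $U=1$. Since $((\ell+1)/(\ell-1))^\ell\le9$, we have $1/9\le U\le9$ and $V\le9(\ell+1)/K$. Summing (9) over junctions and active links bounds the mass off the paths by

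$$2n(\ell+1)\cdot\frac{81(\ell+1)}K\cdot2\ell q\Big(1+\frac1m\Big)^{m-1}(qm)^{-10}\le(qm)^{-6}.$$

Lemma B.3 gives $S\ge\bar S-2R/\ell^3$. □

### B.2 Amplification

We now store $T$ codewords in small perturbations of the masses, and amplify the decoded signal along a chain.

**Lemma B.6.** *Let $T\ge1$ and $\eta=1/(4\sqrt T)$. Let $d$ be the least odd integer with $2^d>(T+1)^3$. There are $h_1,\dots,h_T\in\{0,1\}^d$ such that every $g\in\{0,1\}^T$ admits a distribution $\nu_g$ on $\{0,1\}^d$ with*
$$\nu_g\{u:h_j\cdot u\equiv g_j\!\!\pmod 2\}=\tfrac12+\eta\qquad\text{for all }j.$$

*Proof.* Start with $h_0=0$. Choose each new vector to avoid all mod-2 sums of at most three earlier vectors. Then a sum of four of these vectors vanishes only when the indices pair up.

For uniform $u$, the function $f(u)=\sum_{j=0}^T\xi_j(-1)^{h_j\cdot u}$ therefore satisfies $\mathbb Ef^2=\|\xi\|_2^2$ and $\mathbb Ef^4\le3\|\xi\|_2^4$. Hölder's inequality gives $\mathbb E|f|\ge\|\xi\|_2/\sqrt3$.

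So the functional $f\mapsto2\eta\sum_{j\ge1}(-1)^{g_j}\xi_j$ has norm at most one on this subspace of $L^1$. By Hahn–Banach it is represented by a function $\varphi$ with $|\varphi|\le1$. We have $\mathbb E\varphi=0$ and $\mathbb E[\varphi\,(-1)^{h_j\cdot u}]=2\eta(-1)^{g_j}$. Take $\nu_g=2^{-d}(1+\varphi)$. □

**Theorem B.7.** *For integers $1\le A\le n$ and $T\ge A^4$, there is a memory with parameters*
$$\Big(D_0T,\quad10n\ell d,\quad C(\ell+d)d^3,\quad\frac{A}{400\,\ell d\sqrt T}\Big).$$

*Proof.* Write $y=(y^1,\dots,y^T)$, so that text $(i,j)$ has label $y_i^j$. Put $\mu=\lceil n/A\rceil$ and $B=C_1(\ell+d)$, with $C_1$ a large absolute constant. Since $A^2\eta\le1$, we have $A\eta n\le\mu$.

**Words.** Text $(i,j)$ contains:

- one token of each *reader* $(s,p,v)$, for $1\le s\le\ell$, $p\in\mathbb F_q^m$ and $0\le v\le d$;
- one token of each junction $(r,s,b)$ with $0\le s<\ell$;
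- $3\mu$ tokens of each *chain word* $w_0,\dots,w_A$.

We identify all junctions $(r,\ell,1)$ with $w_0$, and all junctions $(r,\ell,0)$ with $w_A$. The centroid consists of the following words.

| Word | Mass before normalization |
|---|---|
| Data word $(s,p,u)$, $u\in\{0,1\}^d$ | $\nu_g(u)$, where $g=(g_{y^t,s}(p))_{t\le T}$ |
| Bus $(s,p,b)$, $b\in\{0,1\}$ | $d/2-\eta$ |
| Every link | $\eta$ |
| Anchor of $(r,s,b)$, $1\le s<\ell$ | $1-\eta$ |
| Anchor of $(r,0,b)$ | $1-(1+b)\eta/3$ |
| Anchors of $w_0$ and $w_A$ | $2\mu-\eta n/2$ and $\mu-\eta n/2$ |
| Relays $o_1,\dots,o_A$ | $3\mu$ each |

Both totals equal $K=n\ell(d+3)+3\mu(A+1)\le10n\ell d$.

**Scores.** Reader $(s,p,v)$ and data word $(s,p,u)$ have score $B(1-(h_j\cdot u-v)^2)$, with the dot product taken over the integers. Relay $o_t$ has score $B$ with $w_{t-1}$ and score $B+\log2$ with $w_t$. The following pairs have score $B$:

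- reader $(s,p,v)$ and bus $(s,p,v\bmod2)$;
- reader $(s,p,b\oplus b')$ and link $(s,p,b,b')$;
- a link and either adjacent junction;
- an anchor and its word.

All other scores are zero.

To realize these scores, give data word $(s,p,u)$ the vector $\mathbf e_{s,p}\otimes(1,u)\otimes(1,u)$. Each reader's quadratic is an inner product with a vector of norm $O(Bd^2)$. Give every other centroid word its own basis vector, and add to each last-stage link a shared basis vector indexed by $b'$. Each text word then needs only $O(1)$ further coordinates, each of size $O(B)$. Thus $R\le CBd^3$, and the centroid does not depend on $(i,j)$.

**A coupling on a forest.** Define active links using $y^j$. Fix $(s,p)$ and write $g=g_{y^j,s}(p)$. Send each data word $u$ to reader $h_j\cdot u$. The readers of parity $g$ receive $1/2+\eta$ in total, and the others receive $1/2-\eta$.

Send the two inactive links to reader $1-g$. Both parity classes have now received $1/2+\eta$. Each has $(d+1)/2$ tokens, so its bus fills it exactly, sending an amount in $[1/4,1]$ to each reader.

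Send each anchor to its word. On the path starting at $(r,0,b)$, each active link sends $(1+b)\eta/3$ backward and $(2-b)\eta/3$ forward. This fills all junctions with $s<\ell$. By (8), the paths deliver $\eta n/2+\iota$ to $w_0$ and $\eta n/2-\iota$ to $w_A$, where

$$\iota=(2y_i^j-1)\,\eta n/6,\qquad|\iota|\le\mu/(6A).$$

Finally, let $o_t$ send $\mu-\iota$ to $w_{t-1}$ and $2\mu+\iota$ to $w_t$. All marginals now agree. Dividing by $K$ gives a coupling $\pi_0$ with mean score

$$B+\frac{A(2\mu+\iota)\log2}K.\tag{10}$$

Its support is a forest, with one tree for each bus and one main tree containing the chain and the active paths.

**Comparison with the regularized plan.** Discard centroid words of mass zero. On each tree, the equations $\pi_0=U(a)V(z)e^{\langle a,z\rangle}$ can be solved with one free scale.

On the main tree take $U(w_0)=1$. Across a relay, $U$ changes by the factor $(1+\iota/(2\mu))/(1-\iota/\mu)$, whose logarithm is at most $1/A$ in absolute value. Across a link it changes by a factor of $2$ or $1/2$. Thus $|\log U|\le\ell+1$ on this tree.

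For a reader, let $U$ be its unnormalized inflow from the bus, multiplied by $e^{-B/3}$ if its parity is $g$ and by $e^{B/3}$ otherwise.

Consider a pair $(a,z)$ off the forest, and let $a'$ be a forest neighbour of $z$. Then

$$\tilde\pi(a,z)=\pi_0(a',z)\,\frac{U(a)}{U(a')}\,e^{\langle a,z\rangle-\langle a',z\rangle}\le\theta_z\,e^{2\ell+2-B/3}.$$

The inequality follows by checking the only three possibilities:

1. The score $\langle a,z\rangle$ is nonpositive. Then $\langle a',z\rangle\ge B$ and $U(a)/U(a')\le e^{2B/3+2\ell+2}$.
2. The word $z$ is an active link and $a$ is its reader. The scores are equal, and $U(a)$ carries the factor $e^{-B/3}$.
3. The word $z$ is an inactive link and $a$ is an adjacent junction. The scores are equal, and $U(a')$ carries the factor $e^{B/3}$.

The mass off the forest is therefore at most $Ke^{2\ell+2-B/3}$. Both $\log K$ and $\log T$ are $O(\ell+d)$. For large enough $C_1$, Lemma B.3 puts $S$ within $1/(800\ell d\sqrt T)$ of (10).

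The two values of (10) differ by

$$\frac{A\eta n\log2}{3K}\ge\frac A{200\,\ell d\sqrt T}.$$

Subtracting the two errors proves the theorem. □

### B.3 Choice of Parameters

By (1), the case $\lambda=\infty$ follows from sufficiently large finite $\lambda$, at the loss of a factor of two in the margin. The arguments below tolerate this factor, so assume $\lambda<\infty$.

Fix a small $\varepsilon>0$. Given a large number $X$, let $q$ be the least power of two above $(\log X)^{1/\varepsilon}$. Let $m$ be maximal with $q^m\le X^{1-\varepsilon}$. Then $m\to\infty$, $m\le q^\varepsilon$, and

$$n=X^{1-\varepsilon-o(1)},\qquad D_0\ge X^{1-2\varepsilon-o(1)},\qquad\ell=(\log X)^{O_\varepsilon(1)}.$$

*Proof of Theorem 3.2(b).* Take $X=M$. For large $M$, we have $4n\ell^2\le k$ and

$$(m+40)\log(qm)\le(1-\varepsilon^2+o(1))\log M\le\lambda .$$

Theorem B.5 with $R=\lambda$ and Lemma B.2 with $J=1$ shatter $D_0$ texts with margin $\ell^{-3}$. Replace $\varepsilon$ by $\varepsilon/3$. □

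*Proof of Theorem 3.1(b).* Part (a) gives the upper bound. For the lower bound take $X=k$. If $T\le\gamma^{-4}$, then $d=O_\beta(\log k)$, so both constructions use at most $k$ tokens for large $k$.

Choose $Z=(\log k)^{O_{\varepsilon,\beta}(1)}\ge1$ such that Theorem B.7 has $R\le Z$ and $G\ge A/(Z\sqrt T)$ for all such $T$. By hypothesis, $\lambda\ge Z$ for large $k$. Put $u=1/(Z\lambda\gamma)$.

If $u<1$, then $\Lambda\le Z$. Use Theorem B.5 and Lemma B.2 with

$$J=\lfloor(Z\ell^3\gamma)^{-2}\rfloor,\qquad R=\lambda/\sqrt J\ge\ell^3\ge(m+40)\log(qm).$$

The margin is $1/(\ell^3\sqrt J)\ge\gamma$. The number of texts is $D_0J\ge k^{1-2\varepsilon-o(1)}\Lambda^2/\gamma^2$.

If $u\ge1$, use Theorem B.7 and Lemma B.2 with

$$A=\min\{n,\lfloor u\rfloor\},\qquad T=A^2\lfloor u\rfloor^2,\qquad J=\lfloor\lambda/Z\rfloor^2 .$$

Here $A^4\le T\le\gamma^{-4}$, and the margin is at least $1/(Z\lfloor u\rfloor\lambda)\ge\gamma$. Since $A\ge\Lambda k^{-\varepsilon-o(1)}$, the number of texts is

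$$D_0TJ\ge\frac{D_0A^2}{16Z^4\gamma^2}\ge k^{1-4\varepsilon-o(1)}\frac{\Lambda^2}{\gamma^2}.$$

As $\varepsilon$ is arbitrary, the theorem follows. □
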